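# Queries Times Random Bits in Smooth Zeroth-Order Optimization: The Price of a Short Seed under Low Curvature Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Hessian of an $L$-smooth function on $\mathbb R^d$ has nuclear norm at most $LE$ at every point. Random directions then find an $\varepsilon$-stationary point with $O(ET)$ function values, where $T=L\Delta/\varepsilon^2$ and $\Delta$ is the initial gap. Implementations generate these directions from short seeds. How much true randomness does the saving require? For $32\le T\le d/\log(ed)$, we prove that every algorithm with $b$ random bits needs
$$\Omega\bigl(dT\min\{1,\,E/(b+\log d)\}\bigr)$$
exact values, on a function fixed before the seed is drawn. A dimension-free cost therefore requires $\Omega(d)$ random bits. At fixed $T$, a matching algorithm shows that the product of queries and random bits is $\Theta(dE)$ whenever $E+\log d\lesssim b\le d$. The case $b=0$ answers a question of Peng, Tang, and Jia up to a logarithmic factor: under a pointwise trace bound the deterministic cost is $\widetilde\Theta(dT)$, even for $E=1$. If instead one fixed matrix dominates all Hessians, $\Theta(\log d)$ bits are necessary and sufficient for a dimension-free cost. The main tool is an interpolation theorem. The values and gradients of any $L$-smooth function at $n$ points are shared by a $4L$-smooth function whose Hessian has nuclear norm $O(L\log n)$.

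## 1 Introduction

Zeroth-order methods optimize a function from its values alone. They can fine-tune language models without storing the information needed for backpropagation (Malladi et al., 2023). In the worst case they are expensive: for an $L$-smooth function in high dimension, the $O(dT)$ bound of Nesterov and Spokoiny (2017) is optimal (Xia and Yuan, 2026).

The usual explanation of their practical success is that the Hessian has a small trace, of order $LE$ with $E\ll d$ (Malladi et al., 2023; Yue et al., 2023). Peng, Tang, and Jia (2026) showed that the randomized cost is then $\Theta(ET)$ for $ET\le d$. When one fixed matrix of trace at most $LE$ dominates the Hessians, they also showed that the deterministic cost is $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$. So some randomness is necessary.

Two questions remain. The first is how much. A fine-tuning run expands short seeds into long perturbation vectors, and its savings in memory and communication depend on doing so (Malladi et al., 2023; Qin et al., 2024). A deterministic lower bound applies to such a run only if the function is chosen after the seeds. For a function chosen beforehand, one can enumerate all $2^b$ seeds, but this loses a factor $2^b$ and gives nothing once $b$ exceeds $\log_2(dT)$.

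The second question is the deterministic cost when the trace is bounded separately at each point, with no common matrix. This weaker condition is all that randomized methods need. Peng et al. leave its deterministic complexity open.

We address both questions together. Let $N_b$ be the optimal number of calls with $b$ random bits under the pointwise bound $\|\nabla^2f\|_*\le LE$. For $32\le T\le d/\log(ed)$ we prove
$$\boxed{\begin{aligned}
N_b&\ \ge\ c\,dT\min\Bigl\{1,\frac{E}{b+\log d}\Bigr\}&&\text{for all }b\ge0,\\
N_b&\ \le\ C\Bigl(ET+\frac{dET^2}{b}\Bigr)&&\text{for }b\ge CT\log(2d).
\end{aligned}}$$
Halving the cost thus requires doubling the seed length, where enumeration would suggest adding one bit. The lower bound covers all adaptive algorithms and all pseudorandom generators. Table 1 places it among the earlier results.

**Table 1.** Calls needed for an $\varepsilon$-stationary point when $32\le T\le d/\log(ed)$ and $ET\le d$. The row for general $b$ assumes $\max\{E,CT\log(2d)\}\le b\le d$.

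| Curvature bound | Random bits | Lower bound | Upper bound | Source |
|---|---|---|---|---|
| either kind | unlimited | $\Omega(ET)$ | $O(ET)$ | Peng et al. |
| fixed matrix | $0$ | $\widetilde\Omega(d\min\{T,\sqrt{ET}\})$ | $O(d\min\{T,\sqrt{ET}\})$ | Peng et al. |
| fixed matrix | $O(\log d)$ | – | $O(E^2T^3)$ | **Theorem 3.5** |
| pointwise | $0$ | $\Omega(dT\min\{1,E/\log d\})$ | $O(dT)$ | **Corollary 3.3** |
| pointwise | $b$ | $\Omega(dET/b)$ | $O(dET^2/b)$ | **Theorems 3.1, 3.2** |
| pointwise | $O(d\log d)$ | – | $O(ET)$ | **Theorem 3.2** |

Why does a short seed fail to exploit a small trace? Taken over all its seeds, the algorithm examines only finitely many points, say $n$. We show that values and gradients at $n$ points can never certify a curvature trace larger than $O(L\log n)$. An algorithm that is correct for that trace budget is therefore correct on every smooth function, and it must pay the corresponding cost.

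**Contributions.**

- **A trade-off between queries and randomness.** We determine the product of the two resources up to a factor $O(T)$, with the correct dependence on $d$ and $E$ (Theorems 3.1 and 3.2).
- **The deterministic cost under a pointwise bound.** For $32\le T\le d/\log(ed)$, it is $\Theta(dT)$ when $E\ge\log d$ and within a factor $O(\log d)$ of $dT$ otherwise (Corollary 3.3).
- **Interpolation with logarithmic trace.** Theorem 3.4 transfers lower bounds from general smooth functions to functions of low trace. It preserves convexity and applies to any oracle determined by values and gradients.
- **An exponential gap between the two curvature assumptions.** For fixed $E$ and $T\ge32$, the seed length needed for a dimension-free cost is $\Theta(d)$ under a pointwise bound and $\Theta(\log d)$ under a fixed matrix (Theorem 3.5).

## 2 Setting

**Function classes.** A function is $L$-smooth if its gradient is $L$-Lipschitz. Bounds on its Hessian are understood almost everywhere. Let $\mathcal F_{L,\Delta}$ be the class of $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$. For $1\le E\le d$, our main class is
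$$\mathcal N=\{f\in\mathcal F_{L,\Delta}:\ \|\nabla^2f(x)\|_*\le LE\},$$
where $\|\cdot\|_*$ is the sum of the singular values. We assume $T=L\Delta/\varepsilon^2\ge1$.

**Oracles and costs.** An algorithm with $b$ random bits draws a uniform seed from $\{0,1\}^b$. It then makes at most $N$ calls on every input and outputs a point $\widehat x$, which need not have been queried. The queries and the output are arbitrary measurable functions of the seed and the earlier replies. A call at $x$ returns the exact value $f(x)$. All parameters are known and computation is free.

The algorithm *solves* a class if $\Pr(\|\nabla f(\widehat x)\|\le\varepsilon)\ge2/3$ for each $f$ in it. We write $N_b$ for the least $N$ with which $\mathcal N$ can be solved. One of our bounds also covers the *rank-priced oracle* of Peng et al. (2026). It accepts a point $x$ and a matrix $W$, returns $(f(x),W^\top\nabla f(x))$, and charges $1+\operatorname{rank}W$.

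### 2.1 Comparison with prior curvature assumptions

- **Effective dimension.** The class $\mathcal N$ bounds the quantity $\mathrm{ED}_1=\sup_x\|\nabla^2f(x)\|_*$ of Yue et al. (2023).
- **Pointwise positive trace.** The class $\mathcal A$ of Peng et al. consists of the $C^1$ functions with gap at most $\Delta$ that, on $\{f<f(0)\}$, are locally $L$-smooth and have positive Hessian eigenvalues summing to at most $LE$. It contains $\mathcal N$, so our lower bounds apply to it.
- **A fixed matrix.** Their class $\mathcal B$ consists of those $f\in\mathcal F_{L,\Delta}$ with $\nabla^2f\preceq H$ on $\{f<f(0)\}$, for one unknown matrix satisfying $0\preceq H\preceq LI$ and $\operatorname{tr}H\le LE$. In $\mathcal N$, the curved directions may change from point to point.

## 3 Main Results

Throughout, $c,C>0$ denote absolute constants, and
$$\beta=b+\log_2(12dT).$$

**1. The price of a short seed.**

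**Theorem 3.1 (Lower bound).** *For all $T\ge32$, $1\le E\le d$, and $b\ge0$,*
$$N_b\ \ge\ c\,d\min\Bigl\{T,\ \frac{ET}{\beta},\ \frac{d}{\log(ed)}\Bigr\}.$$
*If $\beta\ge ET$, a cost of $dET/(7680\beta)$ is necessary already for the convex members of $\mathcal N$, even with the rank-priced oracle.*

Drawing a new seed at each step does not remove the dependence on $d$. An algorithm that draws $r$ fresh bits per call has $b=O(rN)$. For fixed $E$, $r$, $T\ge32$ and large $d$, it therefore needs $N=\Omega(\sqrt{dET/r})$ calls.

**Theorem 3.2 (Upper bound).** *If $b\ge CT\log(2d)$, then $N_b\le C(ET+dET^2/b)$. If $b\ge Cd\log(2dT)$, then $N_b\le CET$.*

The algorithm is a batched Gaussian two-point method with an acceptance test. It reads its directions from a fixed table.

**Corollary 3.3 (Matching regimes).** *Let $T\ge32$.*

(a) *If $\max\{E,CT\log(2d)\}\le b\le d$, then $N_b=\Theta(dE/b)$, with constants depending only on $T$.*

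(b) *If $T\le d/\log(ed)$, the deterministic cost on each of $\mathcal N$ and $\mathcal A$ lies between $c\,dT\min\{1,E/\log d\}$ and $C\,dT$.*

(c) *If $T\le d/\log(ed)$ and $N_b\le KET$ with $KE<cd$, then $b\ge cd/K-\log_2(12dT)$.*

By part (c) and Theorem 3.2, attaining the rate $O(ET)$ in this range takes $\widetilde\Theta(d)$ random bits.

**2. Interpolation with logarithmic trace.**

**Theorem 3.4 (Interpolation).** *Let $f$ be $L$-smooth, let $n\ge2$, and let $S\subset\mathbb R^d$ be a nonempty set of at most $n$ points. There is a function $F$ such that*

(a) *$F=f$ and $\nabla F=\nabla f$ on $S$;*

(b) *$\inf F\ge\inf f$;*

(c) *$F$ is $4L$-smooth and $\|\nabla^2F\|_*\le48L\log_2n$.*

*If $f$ is convex, then $F$ can be chosen convex and $2L$-smooth, with $\operatorname{tr}\nabla^2F\le16L\log_2n$.*

The bound depends neither on $d$ nor on the distances between the points. The order $\log n$ is optimal (Appendix C.3).

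**3. With a fixed dominating matrix.**

**Theorem 3.5 (Logarithmic seeds on $\mathcal B$).** *The class $\mathcal B$ can be solved with $O(\log(2dT))$ random bits and $O(E^2T^3)$ calls. Every algorithm that solves $\mathcal B$ satisfies $2^b(N+1)\ge d$.*

## 4 Proof Mechanisms

### 4.1 Replacing the function after all seeds have run

Exact replies make a direct attack on many seeds difficult. Changing the function to defeat one seed changes the replies given to others, and the smallest change can redirect their later queries.

We never change a reply. We run every seed on a hard smooth function $f$, whose trace may be very large, and collect all queries and outputs in a set $S$. Theorem 3.4 replaces $f$ by a function $F$ of low trace on which every run is the same. This $F$ depends on the algorithm but not on the seed that is drawn. Since $\log_2|S|\le\beta$, the trace budget allows $f$ to have smoothness of order $L\min\{1,E/\beta\}$.

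### 4.2 A kernel that is curved only where needed

Smooth convex interpolation places a paraboloid above each tangent plane and takes the convex envelope. The paraboloid has trace of order $d$, but the proof uses its curvature only along the differences of the $n$ gradients. Let $V$ be the set of these directions. The function
$$\Bigl(\sum_{v\in V}|\langle v,x\rangle|^p\Bigr)^{2/p},\qquad p\approx\log n,$$
dominates every $\langle v,x\rangle^2$ and has Hessian trace $O(\log n)$. We build our kernel from it. To carry the trace bound through the convex envelope, we express it as an inequality for Gaussian averages, which infima preserve.

### 4.3 Why a table of directions suffices

Take $L=1$ and a unit gradient. A step estimated from $k$ Gaussian directions has squared length about $d/k$. A function in $\mathcal N$ changes little under Gaussian averaging with variance $c/E$ per coordinate. At that resolution, $\exp(O(dE/k))$ samples reproduce the law of the step. One step therefore needs about $dE/k$ random bits, as in the lower bound.

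## 5 Related Work

**Zeroth-order bounds under curvature conditions.** Malladi et al. (2023) assume a dominating matrix near each iterate. Yue et al. (2023) use pointwise spectral bounds, and trace-norm conditions are also the subject of arXiv:2612.06907. The closest work is Peng et al. (2026). We adopt their parameters, and Appendix D.2 borrows their perspective weight and their treatment of adaptive linear observations. For $\beta<ET$, Theorem 3.1 relies on the lower bound of Xia and Yuan (2026) for unrestricted smooth functions.

**Smooth interpolation.** Dimension-free $C^{1,1}$ extension goes back to Wells (1973), and Taylor et al. (2017) characterize smooth convex interpolation. We follow the convex envelope construction of Azagra, Le Gruyer, and Mudarra (2018), including its reduction to the convex case by adding a quadratic. Guzmán and Nemirovski (2015) used infimal convolution with squared $\ell_p$ norms, for logarithmic $p$, in oracle lower bounds. Our additions are a kernel adapted to the data and the resulting bound on the nuclear norm.

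**Limited randomness.** Jordan et al. (2023) separate deterministic from randomized algorithms in nonsmooth optimization. Heinrich (2020) bounds the number of random bits needed for Monte Carlo integration. Our upper bounds use three standard tools: soft covering (Wyner, 1975), the sampling argument of Newman (1991), and four-wise independent sketches (Alon et al., 1999). Theorem 3.5 optimizes within one random subspace, as Li et al. (2018) did experimentally.

## 6 Discussion and Open Problems

**Conclusion.** Under a pointwise trace bound, the dimension can be removed from the query count only by paying for it in random bits. Under a fixed dominating matrix, a logarithmic seed is enough. A worst-case explanation of seeded zeroth-order methods must therefore use more than the trace of the Hessian at each point.

**Limitations and open problems.** Our bounds on $bN_b$ differ by a factor of order $T$, and we do not know which side is correct. For deterministic algorithms with $E<\log d$, a logarithmic gap remains. The upper bounds in Theorem 3.2 are proved for $\mathcal N$ only, and their table is obtained by the probabilistic method. The hard functions may need descriptions of size exponential in $b$. They therefore give no attack on cryptographic generators when the objective is efficiently computable. They also need not satisfy the neighborhood assumption of Malladi et al. (2023).

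## Appendix A. Proof Overview and Cited Results

Replacing $f$ by $x\mapsto(L/\varepsilon^2)f(\varepsilon x/L)$, we assume $L=\varepsilon=1$ and $\Delta=T$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^d$. Appendix B proves Theorems 3.2 and 3.5. Appendices C and D prove Theorems 3.4 and 3.1 and do not depend on Appendix B, except in deriving the corollary.

We use the following results.

**(R1)** (Xia and Yuan, 2026, Theorem 2.3, with a sufficiently large Lipschitz parameter.) There are absolute constants $c_0,C_0,\sigma_0>0$ with the following property. If $\sigma=\ell T\ge\sigma_0$ and $d\ge C_0\sigma\log(2+\sigma)$, then every randomized algorithm that solves $\mathcal F_{\ell,T}$ from exact values needs at least $c_0d\sigma$ calls.

**(R2)** (Peng et al., 2026, proof of Theorem B.1.) Coordinate finite differences solve $\mathcal F_{1,T}$ deterministically with at most $10dT$ calls.

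**(R3)** (Peng et al., 2026, Lemmas B.3 and G.2.) If $f(x)\le f(0)$, then for all $v$,
$$\min\{f(x+v),f(0)\}\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12v^\top Hv.$$
This holds for $f\in\mathcal B$ with its matrix $H$, and for $f\in\mathcal A$ with $H=I$. In the second case, $\min\{f,f(0)\}$ is also $\sqrt{2T}$-Lipschitz.

**(R4)** (Azagra et al., 2018, Propositions 2.1 and 2.2.) A finite convex function $h$ with $h(x+v)+h(x-v)\le2h(x)+\lambda\|v\|^2$ for all $x,v$ is $\lambda$-smooth. A convex $\lambda$-smooth function satisfies
$$h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\|\nabla h(x)-\nabla h(y)\|^2/(2\lambda).$$

We also use two elementary facts about a $\lambda$-smooth function $h$. Taking one gradient step shows that
$$\|\nabla h(x)\|^2\le2\lambda\,(h(x)-\inf h).\tag{1}$$
If $\xi$ is a centered Gaussian vector with covariance $\Sigma\succ0$, integration by parts gives
$$\mathbb Eh(x+\xi)-h(x)=\frac12\int_0^1\mathbb E\operatorname{tr}\bigl(\Sigma\,\nabla^2h(x+\sqrt t\,\xi)\bigr)\,dt.\tag{2}$$

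## Appendix B. Upper Bounds

### B.1 Gaussian perturbations

**Lemma B.1 (Taylor remainder).** *Let $f$ be $1$-smooth with $\|\nabla^2f\|_*\le E$. Let $\xi$ be centered Gaussian with covariance $0\prec\Sigma\preceq\tau I$. For every $y$, the remainder $R=f(y+\xi)-f(y)-\langle\nabla f(y),\xi\rangle$ satisfies $\mathbb E|R|\le3\tau E$.*

*Proof.* Put $h(y)=\mathbb Ef(y+\xi)-f(y)=\mathbb ER$. By (2), $|h|\le\tau E/2$ everywhere. Since $h$ is $2$-smooth, (1) gives
$$\|\mathbb E\nabla f(y+\xi)-\nabla f(y)\|^2=\|\nabla h(y)\|^2\le4\tau E.$$
We have $\|\nabla^2f\|_F^2\le\|\nabla^2f\|_{\rm op}\|\nabla^2f\|_*\le E$. By the Gaussian Poincaré inequality, the variances of the coordinates of $\nabla f(y+\xi)$ therefore sum to at most $\tau E$. A second application of that inequality gives
$$\operatorname{Var}R\le\tau\,\mathbb E\|\nabla f(y+\xi)-\nabla f(y)\|^2\le5\tau^2E.$$
Hence $\mathbb E|R|\le\tau E/2+\tau\sqrt{5E}\le3\tau E$. ∎

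### B.2 A table of directions

Fix $\tau=10^{-6}/E$ and an integer $k$ with $1/\tau\le k\le d$. Let $M$ be the least power of two with
$$M\ge10^4d^2\exp\bigl(300d/(k\tau)\bigr).$$
Then $\log M=O(dE/k+\log(2d))$.

For a $k\times d$ matrix $A$ and a unit vector $u$, put $Y(A,u)=-A^\top Au/k$. Let $G$ be a $k\times d$ matrix of independent standard Gaussian entries, and put $s=\|Gu\|^2/k$. Since $Gu$ and $G(I-uu^\top)$ are independent,
$$\text{given }s,\quad Y(G,u)\text{ is Gaussian with mean }-su\text{ and covariance }\tfrac sk(I-uu^\top).\tag{3}$$
In particular, $\mathbb E\|Y(G,u)\|^2=1+(d+1)/k\le3d/k$. Let $p_y$ be the density of $y+\sqrt\tau Z$, and put $\nu_u=\mathbb E\,p_{Y(G,u)}$.

**Lemma B.2 (Uniform soft covering).** *There are matrices $A_1,\dots,A_M$ with $\|A_i\|_F^2\le4kd$ such that, for every unit vector $u$, the density $\widehat\nu_u=M^{-1}\sum_ip_{Y(A_i,u)}$ satisfies $\|\widehat\nu_u-\nu_u\|_1\le1/5$.*

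*Proof.* Let the $A_i$ be independent copies of $G$, and first fix $u$. Split both mixtures according to whether $\|Y\|^2\le300d/k$. This event fails with probability at most $0.01$, so its complement contributes at most $0.02$ to $\mathbb E\|\widehat\nu_u-\nu_u\|_1$.

Let $q$ be the remaining part of $\widehat\nu_u-\nu_u$. It is an average of $M$ independent centered terms, and $\int p_y^2/p_0=e^{\|y\|^2/\tau}$. Cauchy–Schwarz gives
$$\mathbb E\|q\|_1\le\Bigl(\mathbb E\int q^2/p_0\Bigr)^{1/2}\le\bigl(e^{300d/(k\tau)}/M\bigr)^{1/2}\le0.01.$$
Changing one matrix changes $\|\widehat\nu_u-\nu_u\|_1$ by at most $2/M$. By McDiarmid's inequality, this distance exceeds $0.1$ with probability at most $\exp(-0.07^2M/2)\le e^{-20d^2}$.

Take a net of the unit sphere with mesh $\delta=\sqrt\tau/(50d)$. Since $1/\tau\le d$, it can be chosen with at most $(3/\delta)^d\le e^{7d^2}$ points. The exponential Markov inequality also gives
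$$\Pr(\|G\|_F^2>4kd)\le2^{kd/2}e^{-kd}\le e^{-kd/2}.$$
Here $Me^{-kd/2}<1/2$, because $M\le2\cdot10^4d^2e^{300d}$ and $k\ge10^6$. So some realization satisfies all the norm bounds and has distance at most $0.1$ at every net point.

Finally, $\|p_y-p_{y'}\|_1\le\|y-y'\|/\sqrt\tau$ and $\|Y(A,u)-Y(A,u')\|\le\|A\|_F^2\|u-u'\|/k$. Moving from a net point to an arbitrary $u$ therefore adds at most $(4d+d)\delta/\sqrt\tau=0.1$. ∎

**Lemma B.3 (Descent from the table).** *Let $f\in\mathcal N$, $x\in\mathbb R^d$, and $g=\nabla f(x)\ne0$. At least two thirds of the indices $i$ satisfy*
$$f(x-A_i^\top A_ig/k)\le f(x)-\|g\|^2/8.$$

*Proof.* The function $z\mapsto[f(x+\|g\|z)-f(x)]/\|g\|^2$ has the same Hessian bounds as $f$. We may therefore assume that $x=0$, $f(0)=0$, and $g=u$ is a unit vector. Put $U=\{f\le-1/4\}$.

By Chebyshev's inequality, $|s-1|\le1/2$ with probability at least $1-8/k$. For such $s$, smoothness gives $f(-su)\le-s+s^2/2\le-3/8$ and $\|\nabla f(-su)\|\le5/2$. By (3), we can write $Y(G,u)+\sqrt\tau Z=-su+\xi$, where, given $s$, the vector $\xi$ is centered Gaussian with covariance between $\tau I$ and $2.5\tau I$. Lemma B.1 yields
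$$\mathbb E\bigl[\,|f(-su+\xi)-f(-su)|\ \big|\ s\bigr]\le2.5\sqrt{2.5\tau}+7.5\tau E<0.004.$$
Markov's inequality at level $1/8$ gives $\nu_u(U)\ge1-8/k-0.032\ge0.95$. By Lemma B.2, $\widehat\nu_u(U)\ge0.85$.

Suppose that $y=Y(A_i,u)$ has $f(y)>-1/8$. If $y+\sqrt\tau Z\in U$, then either $\langle\nabla f(y),Z\rangle<0$ or the Taylor remainder exceeds $1/8$ in magnitude. By Lemma B.1, this has probability at most $1/2+24\tau E\le0.55$. The fraction $\theta$ of indices with $f(Y(A_i,u))\le-1/8$ therefore satisfies $0.85\le\theta+0.55(1-\theta)$. Hence $\theta\ge2/3$. ∎

### B.3 The algorithm and its cost

Let $J$ be the least power of two with $J\ge96T$, and put $\rho=1/(256d^2\sqrt T)$. Start from $x_0=0$ and repeat the following for $t=0,\dots,J-1$.

1. Draw $i$ uniformly from $\{1,\dots,M\}$.
2. For each row $a_j$ of $A_i$, compute $z_j=[f(x_t+\rho a_j)-f(x_t)]/\rho$.
3. Round $x_t-A_i^\top z/k$ to a nearest point $y$ of the lattice $(32\sqrt{dT})^{-1}\mathbb Z^d$, with a fixed rule for ties.
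4. Set $x_{t+1}=y$ if $f(y)<f(x_t)$, and $x_{t+1}=x_t$ otherwise.

Output a uniformly chosen point among $x_0,\dots,x_{J-1}$.

**Proposition B.4.** *On $\mathcal N$, this algorithm fails with probability at most $1/4$. It uses $O(kT)$ calls and $O(T(dE/k+\log(2d)))$ random bits. A variant with the same number of calls solves $\mathcal N$ with $O(d\log(2dT))$ random bits.*

*Proof.* The counts for the first algorithm are immediate. Write $g=\nabla f(x_t)$ and $y^*=x_t-A_i^\top A_ig/k$. Smoothness gives $\|z-A_ig\|\le\rho\|A_i\|_F^2/2\le2\rho kd$, and $\|A_i\|_{\rm op}\le2d$. The finite differences therefore move the proposal by at most $4\rho d^2=1/(64\sqrt T)$. Rounding adds at most the same amount, so $\|y-y^*\|\le1/(32\sqrt T)$.

Suppose that $\|g\|>1$ and that $i$ is one of the indices in Lemma B.3. Then $f(y^*)\le f(0)$, so $\|\nabla f(y^*)\|\le\sqrt{2T}$ by (1). Hence
$$f(y)\le f(y^*)+\frac{\sqrt2}{32}+\frac1{2048}\le f(x_t)-\frac1{16}.$$
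At a nonstationary iterate, the expected decrease is thus at least $1/24$, and no step increases $f$. The expected number of nonstationary iterates is at most $24T\le J/4$, which proves the failure bound.

For the variant we use Newman's argument. Each step has length at most $4d\sqrt{2T}+1$. All iterates therefore lie in a set $X$ of lattice points that does not depend on $f$, with $\log|X|=O(d\log(2dT))$. The set of random strings that succeed on $f$ is determined by two objects:

- the transition map $X\times\{1,\dots,M\}\to X\cup\{*\}$, where $*$ marks a move out of $X$;
- the set of $1$-stationary points in $X$.

So there are at most $W=(|X|+1)^{|X|M}2^{|X|}$ different sets of successful strings.

Sample $K$ random strings, where $K$ is the least power of two exceeding $72\ln W$. By Hoeffding's inequality, the probability that more than a third of them fail on some $f\in\mathcal N$ is at most $We^{-K/72}<1$. Fix a sample for which this does not happen, and let the seed select one of its members. Since $\log M=O(d)$, we have $\log_2K=O(d\log(2dT))$. ∎

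*Proof of Theorem 3.2.* For the first bound take $k=\lceil C'E\max\{1,dT/b\}\rceil$, with a large absolute constant $C'\ge10^6$. For the second take $k=\lceil10^6E\rceil$. If $k\le d$, apply Proposition B.4. Otherwise (R2) gives a cost of $10dT\le10kT$ with no random bits. ∎

### B.4 A fixed dominating matrix

*Proof of Theorem 3.5.* Let $k=\lceil144E^2T^2\rceil$. Let $A$ be a $k\times d$ matrix whose entries are four-wise independent and uniform on $\{\pm k^{-1/2}\}$. It can be sampled with $O(\log(kd))=O(\log(2dT))$ bits.

Put $D=H^{1/2}(A^\top A-I)H^{1/2}$. Since $\|D\|_F^2$ has degree four in the entries, its mean is the same as under full independence. For a vector $a$ of independent signs, this gives
$$\mathbb E\|D\|_F^2\le\mathbb E(a^\top Ha)^2/k\le3E^2/k.$$
So $\|D\|_{\rm op}\le1/(4T)$ with probability at least $2/3$. Assume this event.

Let $f(x)\le f(0)$ and $g=\nabla f(x)$. By (R3), $\langle g,v\rangle+\frac12v^\top Hv\ge-T$ for all $v$. Hence $g=H^{1/2}w$ for some $w$ with $\|w\|^2\le2T$. Simultaneously for all such $x$, we obtain
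$$\|Ag\|^2=\|g\|^2+w^\top Dw\ge\|g\|^2-\tfrac12.$$
Also $\|AHA^\top\|_{\rm op}=\|H+D\|_{\rm op}\le5/4$.

Start at the origin. In each round, use $k+1$ values with a small difference radius to compute $z$ with $\|z-Ag\|\le1/10$. If $\|z\|\le3/5$, return $x$; then $\|g\|^2\le0.49+0.5<1$. Otherwise move to $x-A^\top z/2$. By (R3), the value decreases by at least
$$\tfrac12\langle Ag,z\rangle-\tfrac5{32}\|z\|^2\ge\bigl(\tfrac5{12}-\tfrac5{32}\bigr)\|z\|^2>\tfrac1{11}.$$
We may therefore cap the run at $\lfloor11T\rfloor+1$ rounds, for $O(E^2T^3)$ calls in total.

Conversely, suppose that $2^b(N+1)<d$. Run every seed with the constant reply $T$, and choose a unit vector $u$ orthogonal to all queries and outputs. The function $\frac12(\langle u,x\rangle-\sqrt{2T})^2$ lies in $\mathcal B$ and gives these replies. Its gradient has norm $\sqrt{2T}>1$ at every output. ∎

## Appendix C. Interpolation with Logarithmic Trace

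### C.1 The kernel

Fix $n\ge2$ and put $\Lambda=16\log_2n$. Call a finite convex function $h$ *$\lambda$-tame* if, for all $x,v\in\mathbb R^d$ and $t>0$,
$$h(x+v)+h(x-v)\le2h(x)+2\lambda\|v\|^2,\tag{4}$$
$$\mathbb Eh(x+\sqrt tZ)\le h(x)+\lambda\Lambda t/2.\tag{5}$$
Each inequality is preserved by translations, by adding affine functions, and by convex combinations. Each also passes from a family of functions to its infimum, when that infimum is finite and convex. To see this, bound the left side using any one member of the family, and then take the infimum of the right side.

**Lemma C.1.** *A $\lambda$-tame function $h$ is $2\lambda$-smooth and satisfies $\operatorname{tr}\nabla^2h\le\lambda\Lambda$.*

*Proof.* Smoothness follows from (R4). Let $\nabla h$ be differentiable at $x$. The quantity
$$t^{-1}\bigl[h(x+\sqrt tZ)-h(x)-\sqrt t\langle\nabla h(x),Z\rangle\bigr]$$
lies in $[0,\lambda\|Z\|^2]$ and tends to $\frac12Z^\top\nabla^2h(x)Z$ as $t\downarrow0$. Dominated convergence and (5) give the trace bound. ∎

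**Lemma C.2 (Kernel).** *Let $V$ be a nonempty set of at most $n^2$ unit vectors. There is a $1$-tame function $\omega$ with $0\le\omega(x)\le\|x\|^2$ such that*
$$\omega(x)+\langle z,x\rangle\ge-\tfrac12\|z\|^2\tag{6}$$
*for every $x\in\mathbb R^d$ and every real multiple $z$ of a vector in $V$.*

*Proof.* Put $p=4\ln n>2$, and define
$$P(x)=\sum_{v\in V}|\langle v,x\rangle|^p,\qquad\kappa(x)=P(x)^{2/p}.$$
The function $\kappa$ is the square of a seminorm, so it is convex. Off the proper subspace $V^\perp$ it is $C^2$, with
$$\nabla^2\kappa=2(p-1)P^{2/p-1}\sum_{v\in V}|\langle v,x\rangle|^{p-2}vv^\top-\tfrac2p\bigl(1-\tfrac2p\bigr)P^{2/p-2}\,\nabla P\,\nabla P^\top.$$
Hölder's inequality gives $\sum_v|\langle v,x\rangle|^{p-2}\le|V|^{2/p}P^{1-2/p}$, and $|V|^{2/p}\le e$. Thus
$$\operatorname{tr}\nabla^2\kappa\le2ep=8e\ln n\le\Lambda.$$
On $V^\perp$ the gradient of $\kappa$ exists and is zero, and it is continuous there. A line either lies in $V^\perp$ or meets it at most once, so $\kappa$ is $\Lambda$-smooth. By (2), $\kappa$ satisfies (5) with $\lambda=1$.

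Define the convex function
$$\omega(x)=\inf_y\{\kappa(y)+\|x-y\|^2\}=\inf_y\{\kappa(x-y)+\|y\|^2\}.$$
Clearly $0\le\omega(x)\le\|x\|^2$. The first formula is an infimum of functions satisfying (4) with $\lambda=1$. The second is an infimum of functions satisfying (5) with $\lambda=1$. So $\omega$ is $1$-tame.

For $v\in V$ and any $y$,
$$\kappa(y)+\|x-y\|^2\ge\langle v,y\rangle^2+\langle v,x-y\rangle^2\ge\tfrac12\langle v,x\rangle^2.$$
Hence $\omega(x)\ge\frac12\langle v,x\rangle^2$, and (6) follows by completing the square. ∎

### C.2 Convex envelopes

Write $S=\{x_i\}$. For a convex $\lambda$-smooth function $h$, define
$$\ell_i(x)=h(x_i)+\langle\nabla h(x_i),x-x_i\rangle,\qquad m_i^h(x)=\ell_i(x)+\lambda\,\omega(x-x_i).$$
Let $\widehat h$ be the largest convex function lying below every $m_i^h$. By Rockafellar (1970, Theorem 5.6),
$$\widehat h(x)=\inf\Bigl\{\sum_i\theta_i\,m_i^h(x+z_i):\ \theta_i\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_iz_i=0\Bigr\}.\tag{7}$$

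**Lemma C.3.** *Suppose that each difference $\nabla h(x_i)-\nabla h(x_j)$ is a multiple of a vector in $V$. Then $\widehat h$ is $\lambda$-tame and has the same values and gradients as $h$ on $S$.*

*Proof.* Put $g_i=\nabla h(x_i)$. For all $i$, $j$, and $x$,
$$m_i^h(x)-\ell_j(x)=\bigl[h(x_i)-\ell_j(x_i)\bigr]+\bigl[\langle g_i-g_j,x-x_i\rangle+\lambda\omega(x-x_i)\bigr].$$
The first bracket is at least $\|g_i-g_j\|^2/(2\lambda)$ by (R4). The second is at least $-\|g_i-g_j\|^2/(2\lambda)$ by (6). So each $\ell_j$ lies below every $m_i^h$, and
$$\ell_j(x)\le\widehat h(x)\le m_j^h(x)\le\ell_j(x)+\lambda\|x-x_j\|^2.$$
It follows that $\widehat h$ is finite and has the required value and gradient at $x_j$.

The constraints in (7) do not involve $x$. For each admissible choice of $\theta_i$ and $z_i$, the function $x\mapsto\sum_i\theta_im_i^h(x+z_i)$ is $\lambda$-tame. Their infimum $\widehat h$ is therefore $\lambda$-tame. ∎

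### C.3 Proof of Theorem 3.4

Divide $f$ by $L$, and write $g_i=\nabla f(x_i)$ and $f_*=\inf f$. Part (b) needs proof only when $f_*$ is finite. In both cases below, $V$ will contain the direction of every nonzero $g_i$. If the prescribed set $V$ is empty, take any one unit vector. By (6) and (1),
$$f(x_i)+\langle g_i,x-x_i\rangle+\omega(x-x_i)\ge f(x_i)-\tfrac12\|g_i\|^2\ge f_*.\tag{8}$$

*Convex case.* Let $V$ consist of the directions of the nonzero vectors among $g_i$ and $g_i-g_j$ for $i<j$. Take $F=\widehat f$ with $\lambda=1$. Lemmas C.1 and C.3 give (a) and the stated Hessian bounds. By (8), the constant $f_*$ lies below every $m_i^f$, so $F\ge f_*$.

*General case.* Let $V$ consist of the directions of the nonzero vectors among
$$g_i,\qquad x_i-x_j,\qquad(g_i+x_i)-(g_j+x_j)\qquad(i<j).$$
There are at most $|S|^2\le n^2$ of them. The function $q(x)=\frac12\|x\|^2$ is convex and $1$-smooth, and $h=f+q$ is convex and $2$-smooth. Form $\widehat q$ with $\lambda=1$ and $\widehat h$ with $\lambda=2$, using the same kernel, and set
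$$F=\widehat h-\widehat q.$$
Lemma C.3 gives (a). Lemma C.1 gives $-2I\preceq\nabla^2F\preceq4I$ and
$$\|\nabla^2F\|_*\le\operatorname{tr}\nabla^2\widehat h+\operatorname{tr}\nabla^2\widehat q\le3\Lambda,$$
which is (c).

Finally, $m_i^h-m_i^q$ is the left side of (8). Hence $m_i^h\ge m_i^q+f_*\ge\widehat q+f_*$ for every $i$. The function $\widehat q+f_*$ is convex, so $\widehat h\ge\widehat q+f_*$. This is (b). ∎

**Sharpness.** Take $f=\frac12\|x\|^2$, and let $S$ consist of the origin and a $\frac14$-net of the unit sphere, so that $|S|\le9^d+1$. Any $4$-smooth interpolant $F$ has $F(0)=0$ and satisfies $F\ge\frac12-\frac52\cdot\frac1{16}=\frac{11}{32}$ on the sphere. By the divergence theorem, the mean of $F$ over the sphere is at most $\operatorname{ess\,sup}\operatorname{tr}\nabla^2F/(2d)$. The essential supremum is therefore at least $11d/16=\Omega(\log|S|)$.

## Appendix D. Lower Bounds

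Throughout this appendix $T\ge32$, and
$$\mu=\frac1{320}\min\Bigl\{1,\frac E\beta\Bigr\}.$$

### D.1 The transfer

**Proposition D.1.** *Consider an algorithm with $b$ random bits and cost $N\le10dT$, for the value oracle or the rank-priced oracle.*

(a) *If it solves $\mathcal N$, then it solves $\mathcal F_{\mu,T}$.*

(b) *Suppose it solves the convex members of $\mathcal N$. Then it solves the class of smooth convex functions with gap at most $T$ that satisfy $\nabla^2f\preceq H_u:=\frac8Tuu^\top+10\mu I$ for some unit vector $u$.*

*Proof.* Fix $f$ in the class named in the conclusion, and run the algorithm on $f$ with each seed. Let $S$ consist of the origin, all queries, and all outputs. Then $|S|\le2^b(N+1)+1\le2^\beta$.

Suppose that $F$ has the same values and gradients as $f$ on $S$. By induction on the calls, each seed produces the same run on $F$ as on $f$. The gradients at the outputs also agree, so the two success probabilities are equal. It suffices to find such an $F$ in the class that the algorithm is assumed to solve.

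For (a), apply Theorem 3.4 with $n=2^\beta$. The interpolant has smoothness $4\mu\le1$ and Hessian nuclear norm at most $48\mu\beta\le E$. Its gap is at most $T$, because $0\in S$ and $\inf F\ge\inf f$.

For (b), the function $z\mapsto f(H_u^{-1/2}z)$ is convex and $1$-smooth. Let $\widetilde F$ be its convex interpolant on $H_u^{1/2}S$, and put $F(x)=\widetilde F(H_u^{1/2}x)$. Then $F$ is convex, interpolates $f$ on $S$, and has gap at most $T$. Its Hessian has the form $H_u^{1/2}QH_u^{1/2}$, with $0\preceq Q\preceq2I$ and $\operatorname{tr}Q\le16\beta$. Hence
$$\|\nabla^2F\|_{\rm op}\le\frac{16}T+20\mu\le1,\qquad\operatorname{tr}\nabla^2F=\operatorname{tr}(H_uQ)\le\frac{16}T+160\mu\beta\le E.\qquad∎$$

### D.2 A convex family for long seeds

If $\mu T\le1/2$, the origin is $1$-stationary for every function in $\mathcal F_{\mu,T}$, so part (a) gives nothing. In this range we hide one direction of larger curvature. Define
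$$\phi(y)=\begin{cases}1-2y,&y\le1/4,\\2(3/4-y)^2,&1/4\le y\le3/4,\\0,&y\ge3/4.\end{cases}$$
For a unit vector $u$, put
$$w(x)=T+\tfrac\mu2\|x\|^2,\qquad y(x)=\frac{\langle u,x\rangle}{w(x)},\qquad f_u(x)=w(x)\,\phi(y(x)).$$

**Lemma D.2.** *The function $f_u$ is smooth and convex, has gap at most $T$, and satisfies $\nabla^2f_u\preceq H_u$. If $\|\nabla f_u(x)\|\le1$, then $x\ne0$ and*
$$\langle u,x\rangle^2\ge\gamma\|x\|^2,\qquad\gamma=\min\{\mu T/8,\ 3/4\}.$$

*Proof.* We have $f_u\ge0$ and $f_u(0)=T$. The function $\psi(y)=\phi(y)-y\phi'(y)$ takes values in $[0,1]$ and equals $1$ for $y\le1/4$. The gradient
$$\nabla f_u=\phi'(y)u+\psi(y)\mu x$$
is locally Lipschitz. Outside the null set where $y\in\{1/4,3/4\}$,
$$\nabla^2f_u=\frac{\phi''(y)}w(u-y\mu x)(u-y\mu x)^\top+\psi(y)\mu I\succeq0.$$
The first term vanishes unless $1/4<y<3/4$, where $\phi''=4$. Using $w\ge T$ and $\mu^2\|x\|^2\le2\mu w$, we get
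$$\nabla^2f_u\preceq\frac8w\Bigl(uu^\top+\frac9{16}\mu^2xx^\top\Bigr)+\mu I\preceq H_u.$$

Now suppose that $\|\nabla f_u(x)\|\le1$. Then $x\ne0$, since $\nabla f_u(0)=-2u$. If $y>1/4$, then $\langle u,x\rangle>w/4\ge\sqrt{2\mu T}\,\|x\|/4$. If $y\le1/4$, then $\|\mu x-2u\|\le1$. In that case $u$ lies within distance $1/2$ of the line spanned by $x$, so $\langle u,x\rangle^2\ge\frac34\|x\|^2$. ∎

**Lemma D.3.** *For either oracle, an algorithm with $b$ random bits that solves the convex members of $\mathcal N$ has cost $N\ge d\min\{\mu T/24,\ 1/4\}$.*

*Proof.* We may assume $N\le10dT$. By Proposition D.1(b) and Lemma D.2, the algorithm succeeds on every $f_u$ with probability at least $2/3$.

Draw $u$ uniformly from the sphere and fix the seed. The reply to a call $(x,W)$ is determined by $\langle u,x\rangle$ and $W^\top u$. The run can therefore be simulated with $N$ adaptive linear observations of $u$. Add $\langle u,\widehat x\rangle$ as one more observation.

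Suppose first that $N+1<d$. Orthonormalize the observed directions, padding them to exactly $N+1$, and let $\pi_j$ be the squared norm of the projection of $u$ onto the first $j$ of them. Given the first $j$ observations, the remaining component of $u$ is uniform on a sphere in their orthogonal complement. Hence $\mathbb E\pi_{j+1}=\mathbb E\pi_j+(1-\mathbb E\pi_j)/(d-j)$, and so $\mathbb E\pi_j=j/d$.

By Lemma D.2, success implies $\pi_{N+1}\ge\gamma$. Markov's inequality, averaged over the seed, gives
$$N+1\ge\tfrac23d\gamma=d\min\{\mu T/12,\ 1/2\}.$$
This inequality is trivial when $N+1\ge d$.

Finally, the two convex functions $\frac12(x_1\pm\sqrt{2T})^2$ lie in $\mathcal N$ and have no common $1$-stationary point. So $N\ge1$, and $N\ge(N+1)/2$. ∎

### D.3 Proof of Theorem 3.1

If $\beta\ge ET$, then $\mu T/24=ET/(7680\beta)\le1/4$, and Lemma D.3 gives the second assertion.

For the first assertion, take an optimal algorithm. Its cost is $N_b\le10dT$ by (R2). Put
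$$c_1=\min\{1,1/(2C_0)\},\qquad\sigma=\min\{\mu T,\ c_1d/\log(ed)\}.$$
Since $\sigma\le d$ and $2+d\le(ed)^2$, we have $C_0\sigma\log(2+\sigma)\le d$.

If $\sigma\ge\sigma_0$, Proposition D.1(a) shows that the algorithm solves $\mathcal F_{\sigma/T,T}\subseteq\mathcal F_{\mu,T}$. Then (R1) gives $N_b\ge c_0d\sigma$.

If $\sigma<\sigma_0$, Lemma D.3 gives $N_b\ge d\sigma\min\{1/24,\ 1/(4\sigma_0)\}$.

In both cases $N_b=\Omega(d\sigma)$, which is the claim. ∎

### D.4 Proof of Corollary 3.3

In part (a), we have $\beta=O(b)$ and $E/b\le1\le d/\log(ed)$. Theorem 3.1 therefore gives $N_b=\Omega(dE/b)$. Since $b\le d$, Theorem 3.2 gives $N_b=O(T^2dE/b)$.

In parts (b) and (c), Theorem 3.1 reads $N_b\ge c\,dT\min\{1,E/\beta\}$. This proves (c). For $b=0$ we have $\beta=O(\log d)$, which gives the lower bound in (b) on $\mathcal N$ and hence on $\mathcal A$.

It remains to prove the upper bound in (b) on $\mathcal A$, where smoothness is assumed only below $f(0)$. Query the origin and the $2d$ points $\pm e_i/\sqrt d$. If $\|\nabla f(0)\|>1$, then (R3) shows that one of these points has value at most $f(0)-1/(2d)$. If no point has such a value, return the origin. Otherwise start from one that does.

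Around any $x$ with $f(x)\le f(0)-1/(2d)$, the ball of radius $1/(4d\sqrt T)$ lies in $\{f<f(0)\}$, by the Lipschitz bound in (R3). Forward differences with this radius give a vector $z$ with $\|z-\nabla f(x)\|\le1/8$, using $d+1$ calls. If $\|z\|\le7/8$, return $x$. Otherwise move to $x-z$. By (R3), the value decreases by at least
$$\tfrac12\|\nabla f(x)\|^2-\tfrac12\|z-\nabla f(x)\|^2\ge\tfrac12\bigl(\tfrac9{16}-\tfrac1{64}\bigr)>\tfrac14.$$
There are at most $4T$ such moves, so the total cost is $O(dT)$. ∎
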